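# MINIMAX GENERATION OF UNSEEN RESPONSES FROM UNPAIRED SAMPLES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Unpaired demonstrations often determine an unseen response through a pointwise formula in the observed densities, such as a signed mixture, a product, or a ratio. We ask how accurately that response can be *sampled*, given $n$ rows from each observed law. We consider $\beta$-Hölder densities on the $d$-torus that are bounded away from zero, and positive analytic formulas satisfying a nondegeneracy condition. We determine the minimax total-variation error up to logarithmic factors, for every $\beta>0$ and every output size up to $n/\operatorname{polylog} n$. The exponent depends on the formula only through a discrete order. For one output row and $\beta\le2$, the error is zero for mixtures, $n^{-2\beta/d}$ for geometric means, $n^{-k\beta/((k-1)d)}$ for products of $k\ge2$ densities, and $n^{-\beta/d}$ whenever the formula decreases in an observed density. All these errors are polynomially smaller than the error of density estimation. For shared Markov kernels with smooth positive response densities and known inputs, queries in the convex hull of the inputs are generated exactly, and the rest of their span has one-row error $n^{-\beta/d}$. When $\beta>d/4$, generators that draw independent rows from a cached law produce polynomially fewer accurate rows than the optimum.

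## 1 INTRODUCTION

An even mixture of two unknown laws is easy to sample: toss a coin and return an observed row. The combination $2Q_1-Q_2$, when it is a probability law, is determined by the same two laws, and its mean is estimated at the same rate. But no coin selects a component with probability $-1$. A generator must use the rows of $Q_2$ to decide where *not* to place its output, and finitely many rows supply this information only down to a certain spatial scale.

This difficulty arises in distributional in-context learning. An unknown operator $\mathcal T$ acts on input laws $P_1,\dots,P_K$. The learner sees unpaired samples of these laws and of their responses $Q_i=\mathcal T(P_i)$, and must generate rows from $Q_q=\mathcal T(P_q)$. Anonymous (2027) proves that shared Markov kernels identify the response uniformly exactly when $P_q=\sum_i a_iP_i$ for real coefficients $a_i$. That paper notes that negative coefficients leave its estimator without a sampler. The cost of generating an identified response is left open.

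We study this cost whenever the response density has the form

$$\pi_q(y)\ \propto\ F\big(q_1(y),\dots,q_K(y)\big),\tag{1}$$

where $F$ is known and the densities $q_i$ are available only through samples. Markov kernels give a linear $F$, and population reweighting gives a ratio. The same form describes products of experts, tempering, and the density that motivates classifier-free guidance.

Our main theorem classifies analytic rules $F$ by an order $k\in\{0,1,2,\dots,\infty\}$, computed from their logarithmic derivatives. For positive Hölder densities and nondegenerate rules, the order determines the minimax error of generating $N$ rows, up to logarithms. The dependence on $F$ is a staircase. For example, sampling from $q^{2.01}$ has the same exponent as sampling from $q^3$, and a worse exponent than sampling from $q^2$. The upper bounds come from an explicit rejection sampler. The lower bounds apply to all generators.

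We then apply the theorem to shared mechanisms. For smooth positive Markov kernels, the span of the inputs decides identification, while their convex hull decides whether generation is free. We also show that drawing rows independently from one fitted law has a polynomial price when $\beta>d/4$.

## 2 Task and Related Work

**Observation and risk.** The data are $n$ independent rows from each of $K$ densities on the unit-volume torus $\mathbb T^d$. Let $\mathcal R\subset(0,\infty)^K$ be compact and convex, with $\mathbf 1=(1,\dots,1)$ in its interior. The class $\mathcal Q$ contains all tuples $q=(q_1,\dots,q_K)$ of probability densities with

$$\|q_i\|_{C^\beta}\le L,\qquad q(y)\in\mathcal R\quad\text{for all }y.\tag{2}$$

Here $\|\cdot\|_{C^\beta}$ is the maximum of the sup norms of derivatives through order $j=\lceil\beta\rceil-1$ and the $(\beta-j)$-Hölder constants of the derivatives of order $j$.

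A generator is any randomized map from the data to $N$ rows. Its output law includes the randomness of the data. The minimax error is

$$\Delta(n,N)=\inf_{\text{generators}}\ \sup_{q\in\mathcal Q}\ \mathrm{TV}\big(\mathrm{Law}_q(Y_1,\dots,Y_N),\ \pi_q^{\otimes N}\big).\tag{3}$$

Small error means that a test which knows $q$, but does not see the demonstration rows, cannot distinguish the output from a real response matrix. Quantity (3) is a deficiency in the sense of Le Cam (1964).

**Composition rules.** A *rule* is a positive real-analytic function $F$ on a connected neighborhood of $\mathcal R$. Its elasticities are

$$e_i(v)=\frac{v_i\,\partial_iF(v)}{F(v)},\qquad e_+(v)=\sum_{i=1}^Ke_i(v).\tag{4}$$

Constants may depend on $d,K,\beta,L,\mathcal R,F$, but not on $n$, $N$, or $q$.

**Relation to prior work.** Signed mixtures of *known* densities can be sampled by rejection (Bignami & de Matteis, 1971). Bernoulli factories work from samples, for finitely many unknown probabilities (Keane & O'Brien, 1994; Nacu & Peres, 2005; Huber, 2013; Paes Leme & Schneider, 2022). Conversion between experiments has also been studied in large samples and under sequential sampling (Farooq et al., 2023; Li & Liu, 2026). In our problem the unknowns are functions, and spatial resolution determines the rate.

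Sampling correctors (Canonne et al., 2018) and sample amplification (Axelrod et al., 2020; 2024) show that producing samples can be easier than learning their law. Amplification uses the loss (3), with the observed law as its target.

The closest procedures combine samples from subposteriors. Neiswanger et al. (2014) multiply kernel density estimates and obtain the density-estimation rate $n^{-\beta/(2\beta+d)}$. Wang & Dunson (2013) accept draws that nearly coincide. We use near coincidences too, and establish the optimal exponent for products as one case of a general classification.

Several ingredients have classical precedents. Taylor expansion with independent copies is a standard debiasing device, and Nacu & Peres (2005) connect analyticity with fast simulation. Jones et al. (1995) use multiplicative bias corrections that preserve positivity. Multiple collisions govern the estimation of integer-order Rényi entropy (Acharya et al., 2015). The smoothness threshold $d/4$ appears in functional estimation (Birgé & Massart, 1995), and Proposition 3.5 uses the goodness-of-fit scale of Ingster (1987).

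## 3 What Can Context Generate?

### 3.1 The order of a rule

**Definition 3.1.** A rule has *order zero* if it is affine with nonnegative coefficients, including its constant term. It has *order $\infty$* if some $e_i$ is negative somewhere on $\mathcal R$. Every other rule has order

$$k=\Big\lceil\max_{v\in\mathcal R}e_+(v)\Big\rceil\ge1.$$

A rule of order $1\le k<\infty$ is *nondegenerate* if each of $e_1,\dots,e_K$ and $k-e_+$ is either identically zero or strictly positive on $\mathcal R$. Rules of order zero or $\infty$ count as nondegenerate.

Every product of real powers is nondegenerate, because its elasticities are constant. So is every rule with positive elasticities for which $\max e_+$ is not an integer. An order-zero target is a mixture of the observed laws and the uniform law, so $\Delta(n,N)=0$ for $N\le n$.

For the other orders, put $\beta_*=\min\{\beta,\ 2(d+\beta)/(d+2)\}$. This equals $\beta$ when $\beta\le2$. Define

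$$r_k(n,N)=\begin{cases}n^{-2\beta/d},&k=1,\\[2pt] n^{-\beta/d}\,(N/n)^{\beta_*/((k-1)d)},&2\le k<\infty,\\[2pt] n^{-\beta/d},&k=\infty.\end{cases}\tag{5}$$

**Theorem 3.2 (Minimax generation).** *Fix $d,K\ge1$, $\beta>0$, and a rule $F$ of order $k\in\{1,2,\dots,\infty\}$. The following hold for a constant $C$ and all sufficiently large $n$.*

*(a) If $L$ exceeds a constant depending on $d,\beta,\mathcal R,F$, then for $1\le N\le n$,*

$$\Delta(n,N)\ge\tfrac1{12}\min\big\{1,\ \sqrt N\,r_k(n,N)\log^{-C}n\big\}.\tag{6}$$

*(b) If $F$ is nondegenerate, then for every $L$ and $1\le N\le n/\log^Cn$,*

$$\Delta(n,N)\le\sqrt N\,r_k(n,N)\log^Cn.\tag{7}$$

*With $r_\infty$ in place of $r_k$, bound (7) holds for every rule.*

*Proof sketch.* Above the spacing $n^{-1/d}$ between observations, local estimation and debiasing reproduce any rule. Below this spacing, the evidence consists of individual nearby rows. Each row can only increase the posterior mean of a positive local bump, so a negative elasticity cannot be reproduced. Copying one row reproduces total elasticity at most one and leaves a quadratic error. Total elasticity above $k-1$ requires clusters of $k$ rows. There are $N$ such clusters at the scale $h$ given by $n^kh^{d(k-1)}=N$. Section 4 constructs the generator. Appendices A.2 and A.3 prove the lower bounds.

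Table 1: Error for one generated row when $\beta\le2$, up to logarithms. The minimax error for estimating a Hölder density is $n^{-\beta/(2\beta+d)}$ (see Tsybakov, 2009).

| Response, up to normalization | Order | Error |
|---|---|---|
| Nonnegative mixture | $0$ | $0$ |
| $\sqrt{q_1q_2}$, or $q^a$ with $0<a<1$ | $1$ | $n^{-2\beta/d}$ |
| $q_1\cdots q_k$, or $q^a$ with $k-1<a\le k$ | $k\ge2$ | $n^{-k\beta/((k-1)d)}$ |
| $2q_1-q_2$ (positive on $\mathcal R$), $q_1q_2/q_3$, or $q_1^{1+a}q_2^{-a}$ with $a>0$ | $\infty$ | $n^{-\beta/d}$ |

**Corollary 3.3 (Number of accurate rows).** *Let $F$ be nondegenerate of order $k\ge1$, with $L$ as in Theorem 3.2(a). The largest $N\le n$ satisfying $\Delta(n,N)\le1/20$ is $n^{\min(1,\alpha_k)+o(1)}$, where*

$$\alpha_1=\frac{4\beta}d,\qquad \alpha_k=\frac{2\beta(k-1)+2\beta_*}{d(k-1)+2\beta_*}\quad(2\le k<\infty),\qquad\alpha_\infty=\frac{2\beta}d.$$

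*Proof.* The quantity $\sqrt N\,r_k(n,N)$ is a fixed positive power of $N/n^{\alpha_k}$. Apply (6) and (7). □

Thus $n^{1-o(1)}$ accurate rows are available exactly when $\beta\ge d/4$ at order one, and exactly when $\beta\ge d/2$ at every higher order.

### 3.2 Shared mechanisms

Fix $0<b<1<L$ and any measurable input space. Let $\mathfrak K$ contain the Markov kernels into $\mathbb T^d$ whose densities satisfy $\mathsf k(x,y)\ge b$ and $\|\mathsf k(x,\cdot)\|_{C^\beta}\le L$. Only measurability is required in $x$. Define $\Delta_{\mathfrak K}$ as in (3), with $n$ rows from each $\mathsf KP_i$, target $\mathsf KP_q$, and supremum over $\mathsf K\in\mathfrak K$.

**Theorem 3.4 (Convex hull and span).** *Fix known input laws $P_1,\dots,P_K,P_q$. Constants may depend on these laws and on $b$.*

*(a) If $P_q$ is in the convex hull of the $P_i$, then $\Delta_{\mathfrak K}(n,N)=0$ for $N\le n$.*

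*(b) If $P_q$ is in their span but outside their convex hull, then $\Delta_{\mathfrak K}$ satisfies (6) and (7) with $r_\infty=n^{-\beta/d}$, in the same ranges of $n$ and $N$.*

*(c) If $P_q$ is outside their span, then $\Delta_{\mathfrak K}$ is bounded below by a positive constant.*

*The upper bound in (b) also holds when each input law is available only through $n$ rows. For a known bounded symmetric measurable kernel $R$ and fixed $\lambda>0$, it holds uniformly over inputs with $P_q$ in the span and $\big(\iint R\,dP_i\,dP_j\big)_{ij}\succeq\lambda I$.*

*Proof sketch.* Inside the span, the response is a linear rule. Outside the convex hull, some bounded function has nonnegative integral under each $P_i$ and negative integral under $P_q$. This produces a negative elasticity. Unknown span coefficients are analytic in the Gram entries and can be debiased along with the densities. See Appendix A.4.

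The dimension of the input space does not enter this exponent.

**Population reweighting.** Suppose $\mathcal T(P)$ is proportional to $wP$ for an unknown positive weight. One demonstration with densities $(p_1,q_1)$ determines the response $\pi\propto p_qq_1/p_1$. Every positive triple arises from some $w$. If the triple ranges over the class (2) and all three laws are observed through samples, Theorem 3.2 applies with order $\infty$. If the demonstrated input is known to be uniform, the rule becomes $p_qq_1$ and has order two. Knowing this one background therefore improves the exponent.

**Invertible maps.** Suppose $p_q\propto\prod_ip_i^{a_i}$ for known $a_i$ summing to one. Under any diffeomorphism the responses obey the same formula, since the powers of the Jacobian also sum to one. When the response densities satisfy (2), Theorem 3.2(b) gives rate $r_1$ for $a_i\ge0$ and rate $r_\infty$ otherwise. We claim only upper bounds for this mechanism class.

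### 3.3 Independent rows from a cached law

Call a generator *cached* if it computes a possibly random law $\widehat\pi$ from the data and then draws its rows independently from $\widehat\pi$. This includes any fitted flow or diffusion model driven by independent noise rows. It includes ACEMO-ICL, by Theorem A.1 of Anonymous (2027).

**Proposition 3.5 (The price of a cache).** *Let $\beta>d/4$ and fix any input laws. If $N/n^{4\beta/(4\beta+d)}\to\infty$, then the worst-case error over $\mathfrak K$ of every sequence of cached generators tends to one.*

*Proof sketch.* A cached law either omits fine details of the response or contains estimation noise at the scale of those details. A linear statistic detects the first case, and a collision statistic detects the second. See Appendix A.5.

For $\beta>d/4$ we have $4\beta/(4\beta+d)<\min(1,2\beta/d)$. By Theorem 3.4, cached generators are therefore polynomially suboptimal for every query in the span.

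## 4 Constructive Generation

Write $\ell=\log n$ and take $n$ large. A quantity is *negligible* if it is $O(n^{-A})$ for every $A$, uniformly over the class. Set

$$t=n/\ell^6,\qquad H=(\ell^8/n)^{1/d},\qquad m=\lfloor n/\ell^8\rfloor,\tag{8}$$

so that $tH^d=\ell^2$ and $mH^d\le1$. Put $q_0=1$.

**Fresh local evidence.** A *trial* contains a label $I$ uniform on $\{0,\dots,K\}$ and an anchor $Y\sim q_I$. It also contains $\lceil\ell^3\rceil$ *local copies* of each source $i\ge1$. Given $(I,Y)$, these are independent Poisson processes of intensity $tq_i$ on the window $Y+[-2H,2H]^d$.

**Lemma 4.1.** *The data suffice to simulate $m$ independent trials with negligible total-variation error.*

**Lemma 4.2 (Bounded debiasing).** *Let $g$ be real analytic near a compact set $\mathcal C\subset\mathbb R^p$. Let $Z=Z_n$ have bounded second moment and mean $\bar z$, with $\operatorname{dist}(\bar z,\mathcal C)\to0$. Suppose $\mathbb P(|Z-\bar z|>\eta)$ is negligible for each fixed $\eta>0$. There is a uniformly bounded function $\widehat g$ of $\lceil\ell^2\rceil+1$ independent copies of $Z$ such that $\mathbb E\widehat g-g(\bar z)$ is negligible. It does not depend on the law of $Z$, and it is positive if $g>0$ on $\mathcal C$.*

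Choose a smooth kernel $\kappa$ supported in $[-1,1]^d$, with integral one and vanishing moments of orders $1,\dots,\lceil\beta\rceil$. Write $\kappa_H=H^{-d}\kappa(\cdot/H)$. At anchor $y$, one local copy of each source gives

$$Z_i=t^{-1}\sum_{X\text{ in copy }i}\kappa_H(y-X),\qquad \mathbb EZ=\bar q(y):=(\kappa_H*q)(y)=q(y)+O(H^\beta).\tag{9}$$

The jumps and variances of $Z_i$ are $O(\ell^{-2})$. Bernstein's inequality therefore verifies the hypotheses of Lemma 4.2 with $\mathcal C=\mathcal R$.

**Lemma 4.3 (Resolution below the sample spacing).** *Let $n^{-2/d}\le h\le H/\ell$. From $O(\ell^2)$ local copies at $y$, one can compute $W_i$ with*

$$0\le W_i\le C(H/h)^d,\qquad \mathbb EW_i=q_i(y)+O\big(\ell^CH^\beta(h/H)^{\beta_*}+H^{2\beta}\big).\tag{10}$$

Appendix A.1 proves the three lemmas.

**The generator: proof of Theorem 3.2(b).** Each trial computes a weight $w\in[0,B]$ and accepts its anchor with probability $w/B$. The output consists of the first $N$ accepted anchors, and is arbitrary if there are fewer. In an infinite sequence of independent trials, the accepted anchors are iid with density proportional to

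$$A(y)=\sum_{i=0}^Kq_i(y)\,\mathbb E[w\mid I=i,Y=y].\tag{11}$$

*Any rule.* Take $w=\mathbf 1\{I=0\}\widehat F$, using Lemma 4.2 and (9). Then $B$ is constant and $A(y)=F(q(y))+O(H^\beta)$.

*Finite order $k$.* Put $G=F^{1/k}$ and define

$$b_i(v)=\partial_iG(v)=\frac{G(v)e_i(v)}{kv_i},\qquad b_0(v)=G(v)-v\cdot\nabla G(v)=G(v)\Big(1-\frac{e_+(v)}k\Big).$$

By nondegeneracy and analyticity, each $b_i$ is either positive on $\mathcal R$ or zero near $\mathcal R$. Lemma 4.2 gives bounded nonnegative estimators $\widehat b_i$, which we take to be zero in the second case. Taylor's theorem gives

$$\sum_{i=0}^Kb_i(\bar q(y))\,q_i(y)=G(q(y))+O(H^{2\beta}).\tag{12}$$

For $k=1$, take $w=\widehat b_I$. Then $B$ is constant and $A=F(q)+O(H^{2\beta})$.

For $k\ge2$, choose $h$ by $(h/H)^{d(k-1)}=N\ell^3/m$. This meets the conditions of Lemma 4.3 when $N\le n/\ell^C$. With $W_0=1$, take

$$w=\widehat b_I\prod_{j=1}^{k-1}\Big(\sum_{i=0}^K\widehat b_i^{(j)}W_i^{(j)}\Big),\tag{13}$$

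where all estimators use different local copies. Now $B=C(H/h)^{d(k-1)}=Cm/(N\ell^3)$. Independence, (10), and (12) give $A=F(q)+O(\ell^Cr_k)$. Here we used $r_k\ge n^{-2\beta/d}$ to absorb $H^{2\beta}$.

In each case the expected number of acceptances among $m$ trials is at least $cm/B\ge c'N\ell^3$. Fewer than $N$ occur with negligible probability. Since $F$ is bounded below on $\mathcal R$, the accepted density is $\pi_q(1+O(\ell^Cr_k))$. Its KL divergence from $\pi_q$ is $O(\ell^{2C}r_k^2)$. Tensorization, Pinsker's inequality, and Lemma 4.1 prove (7). □

Each accepted row uses its own part of the evidence. The rows are therefore nearly independent after averaging over the data, although they are dependent given the data. This is how the construction avoids Proposition 3.5.

## 5 Discussion and Limitations

An identifying formula does not by itself determine how well a response can be generated. For smooth positive densities and nondegenerate pointwise rules, the missing information is the order of the rule. The order distinguishes mixtures from signed mixtures, although both are estimated by the same linear operations. It also distinguishes a known reference background from a sampled one.

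The bounds match only up to logarithmic factors, and their constants are not optimized for practical sample sizes. The results assume fixed dimension, periodic densities bounded away from zero, and analytic rules. For degenerate rules we prove the lower bound and the universal upper bound, but do not determine the exponent. Finally, the risk averages over demonstrations. It does not guarantee accuracy conditional on a realized prompt, and the finite-order generators may return observed rows.

## A Complete Proofs

### A.1 Local evidence and estimators

*Proof of Lemma 4.1.* Draw the $m$ labels and anchors using the first half of each sample. The anchor density is bounded and $mH^d\le1$. The number of other windows meeting a given window is therefore dominated by a binomial variable with bounded mean. Outside a negligible event, each window meets fewer than $\lceil\ell^2\rceil$ others. Greedy coloring then uses at most $\lceil\ell^2\rceil$ colors and makes windows of the same color disjoint.

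For each color and source, form $\lceil\ell^3\rceil$ independent Poisson processes of intensity $tq_i$ on the torus. Each takes a $\mathrm{Poisson}(t)$ number of unused rows. The total demand per source is Poisson with mean $O(n/\ell)$, so it exceeds the remaining supply with negligible probability.

Give each trial the restrictions of its color's processes to its window. The processes are independent of the anchors, and their restrictions to disjoint sets are independent. Conditional on the anchors, this is the required law. □

*Proof of Lemma 4.2.* By compactness and analyticity, there are $C,\rho>0$ such that $\|D^jg(z)\|\le Cj!\rho^{-j}$ whenever $\operatorname{dist}(z,\mathcal C)\le\rho$. We may also require the Taylor series at each such $z$ to represent $g$ within distance $\rho$.

Fix $\eta\le\rho/4$, let $J=\lceil\ell^2\rceil$, and denote the copies by $Z^0,\dots,Z^J$. If $\operatorname{dist}(Z^0,\mathcal C)>2\eta$, return a fixed value of $g$ on $\mathcal C$. Otherwise set

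$$\xi_j=(Z^j-Z^0)\mathbf 1\{|Z^j-Z^0|\le2\eta\},\qquad \widehat g=\sum_{j=0}^J\frac{D^jg(Z^0)[\xi_1,\dots,\xi_j]}{j!}.$$

The result is always within $O(\eta)$ of a value of $g$ on $\mathcal C$. This gives boundedness, and positivity for small enough $\eta$.

Outside a negligible event, $|Z^0-\bar z|\le\eta$. Given such a $Z^0$, the $\xi_j$ are iid. By Cauchy–Schwarz, their mean $\mu$ differs negligibly from $\bar z-Z^0$. Multilinearity gives $\mathbb E[\widehat g\mid Z^0]=g(Z^0+\mu)+O(2^{-J})$, which differs negligibly from $g(\bar z)$. □

*Proof of Lemma 4.3.* Omit the source index. Let $\chi_h$ be the uniform density on $[-h,h]^d$, and put $U=(\chi_h*q)(y)$. One local copy gives the nonnegative unbiased estimator $\widehat U=t^{-1}\sum_X\chi_h(y-X)$.

Let $\mathcal G$ be the event that every copy used has at most $C_0\ell^2$ points. For a large constant $C_0$, its complement is negligible. All variables below have second moments polynomial in $n$, so multiplication by $\mathbf 1_{\mathcal G}$ changes their means negligibly. On $\mathcal G$ we have $\widehat U\le C(H/h)^d$.

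If $\beta\le2$, symmetry of $\chi_h$ gives $U=q(y)+O(h^\beta)$. Take $W=\widehat U\mathbf 1_{\mathcal G}$.

Suppose $\beta>2$, and put $V=U-q(y)$. Taylor's formula with integral remainder gives $\|\chi_h*q-q\|_{C^{\beta-2}}\le Ch^2$. For $h\le\varrho\le H$, use separate copies to form

$$\widehat U_\varrho=t^{-1}\sum_X(\kappa_\varrho*\chi_h)(y-X),\qquad \widehat V_\varrho=t^{-1}\sum_X(\kappa_\varrho*\chi_h-\kappa_\varrho)(y-X).$$

Their means are $U+O(\varrho^\beta)$ and $V+O(h^2\varrho^{\beta-2})$. On $\mathcal G$,

$$|\widehat U_\varrho|\le C(H/\varrho)^d,\qquad|\widehat V_\varrho|\le C(h/\varrho)^2(H/\varrho)^d.\tag{14}$$

Let $\bar U=\mathbb E\widehat U_H$. Lemma 4.2 provides bounded estimators $\widehat a_1,\widehat a_2$ of $\bar U^{-1},\bar U^{-2}$, from further independent copies. Define $s$ by $(s/H)^{d+2}=\ell(h/H)^2$, so that $h\le s\le H$. Set

$$\widehat\rho=\widehat a_1\widehat V_s+\widehat V_H(\widehat a_1-\widehat a_2\widehat U_s),\qquad W=\widehat U(1-\widehat\rho)\mathbf 1_{\mathcal G}.$$

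By (14), $|\widehat\rho|\le C/\ell$ on $\mathcal G$. Thus $W$ has the required range. Independence, $|V|\le Ch^2$, and $|\bar U-U|\le CH^\beta$ give

$$\mathbb E\widehat\rho=\frac V{\bar U}+\frac{V(\bar U-U)}{\bar U^2}+O(h^2s^{\beta-2}+H^{2\beta})=\frac VU+O(h^2s^{\beta-2}+H^{2\beta}).$$

Hence $\mathbb EW=q(y)+O(h^2s^{\beta-2}+H^{2\beta})$. Finally, $h^2s^{\beta-2}=\ell^{(\beta-2)/(d+2)}H^\beta(h/H)^{\beta_*}$. □

### A.2 A test against every generator

**Perturbed tasks.** Fix $v$ in the interior of $\mathcal R$. Choose a smooth mean-zero function $\psi\le1$ that equals one on a small cube $S$ and has a sufficiently small negative part. Then $q^0=\mathbf 1+(v-\mathbf 1)\psi$ is a tuple of densities with values in the interior of $\mathcal R$, equal to $v$ on $S$. Take $L>\max_i\|q_i^0\|_{C^\beta}$.

Divide $S$ into congruent cubic *cells* of volume comparable to $1/n$. Fix a direction $u\in[0,1]^K$. We use priors

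$$q_i=q_i^0(1+u_i\delta),\qquad f(z)=\frac{F\big(v_1(1+u_1z),\dots,v_K(1+u_Kz)\big)}{F(v)}.\tag{15}$$

The random function $\delta$ is supported in $S$ and is a linear combination of independent uniform signs. Each sign affects only one cell. We require that $\delta$ integrate to zero on every cell, that $\|\delta\|_{C^\beta}\to0$, and that $|\delta|\le C\epsilon$ with $n^{-C}\le\epsilon\le n^{-c}$. Thus $q\in\mathcal Q$ for large $n$. On $S$, the target is $f(\delta)/Z$, where $Z=Z_0+O(\epsilon^2)$ and $Z_0>0$ is fixed.

The likelihood factorizes over cells, so different cells remain independent under the posterior. Call the data *sparse* if each cell has at most $\ell^2$ observations. Sparsity fails with negligible probability.

Consider a cell of sparse data with observations $X_j$ from sources $i_j$. Put $d_j=u_{i_j}\delta(X_j)$. If $U$ is a centered function of that cell's signs, then

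$$\mathbb E[U\mid\text{data}]=\sum_j\mathbb E[Ud_j]+\sum_{j<l}\mathbb E[Ud_jd_l]+O(\|U\|_\infty\epsilon^3\ell^6).\tag{16}$$

Expectations on the right are over the prior, with the observations fixed. Indeed, the posterior mean is $\mathbb E[U\prod_j(1+d_j)]/\mathbb E\prod_j(1+d_j)$. Its numerator is $O(\|U\|_\infty\epsilon\ell^2)$, and its denominator is $1+O(\epsilon^2\ell^4)$. Expanding the numerator proves (16).

**Lemma A.1.** *Let $N\le n$ and $\epsilon^2\le\gamma\le1$. Let $T(y)$ vanish outside $S$, depend only on the signs in the cell containing $y$, and satisfy $|T|\le\ell^3$. Suppose:*

*(i) $\mathbb E\int Tf(\delta)\,dy\ge c\gamma$.*

*(ii) The data determine a set of exceptional cells, with expected cardinality $O(N\ell^{-7})$. For sparse data, $\mathbb E[T(y)\mid\text{data}]$ is at most $C\ell^4\gamma$ in exceptional cells and at most zero elsewhere.*

*Then every generator has worst-case error at least $\frac1{12}\min\{1,c'\sqrt N\gamma/\ell^5\}$ on the support of the prior.*

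*Proof.* Put $\Xi=N^{-1/2}\sum_{j\le N}T(Y_j)$. Let $\mathcal E$ be the event that each cell contains at most $\ell^2$ outputs.

First draw the $Y_j$ from the true target. The integral $J=\int Tf(\delta)$ is a sum of $O(n)$ independent terms bounded by $C\ell^3/n$. Hence $\mathbb E|J|\le\mathbb EJ+C\ell^3/\sqrt n$. Since $Z=Z_0+O(\epsilon^2)$, condition (i) gives

$$\mu:=\mathbb E\Xi=\sqrt N\,\mathbb E(J/Z)\ge c'\sqrt N\gamma.$$

Changing the signs of one cell changes $J/Z$ by $O(\ell^3/n)$. McDiarmid's inequality for the signs and Hoeffding's inequality for the rows yield

$$\mathbb P(|\Xi-\mu|>x)\le4e^{-cx^2/\ell^6}.$$

Also, $\mathcal E$ fails with negligible probability. Let $g$ clip its argument to $[-M,M]$, where $M=2\mu+\ell^5$. Then $\mathbb E[g(\Xi)\mathbf 1_{\mathcal E}]$ differs negligibly from $\mu$.

Now let the generator produce the $Y_j$. Given the data, its outputs are independent of the signs. Condition on sparse data and on outputs in $\mathcal E$, and write $\Xi=\bar\Xi+\Xi'$, where $\bar\Xi$ is the conditional mean. If $D$ cells are exceptional, condition (ii) gives

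$$\bar\Xi\le\Lambda:=CN^{-1/2}\ell^6\gamma D,\qquad\mathbb E\Lambda\le C\sqrt N\gamma/\ell\le\mu/4.$$

The centered part $\Xi'$ is a sum over independent cells. The squared output counts of these cells sum to at most $N\ell^2$. Hoeffding's inequality gives conditional tails $2e^{-cx^2/\ell^8}$, so the conditional mean of $g(\Xi')$ is negligible. Since $g$ is increasing and $1$-Lipschitz, $g(\Xi)\le g(\Xi')+\Lambda$. Under the generator, $\mathbb E[g(\Xi)\mathbf 1_{\mathcal E}]$ is therefore at most $\mu/4$ plus a negligible term.

The test depends only on the signs and outputs, and has range of length at most $2M$. Its two expectations differ by at least $\mu/2$. The average total-variation error is thus at least

$$\frac{\mu}{8\mu+4\ell^5}\ge\frac1{12}\min\{1,\mu/\ell^5\}.\qquad\square$$

### A.3 Proof of Theorem 3.2(a)

Fix a smooth bump $0\le\varphi\le1$, supported in the open unit cube and equal to one on a central cube, its *core*. In one half of each cell, pack disjoint cubes of side $s$ that cover a fixed fraction of the cell. Index these cubes by $a$, with local coordinates $z_a$ and bumps $\varphi_a=\varphi\circ z_a$.

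In the other half of the cell, place a rescaled smooth bump $\omega$ with integral one. For a function $p$ supported in the first half, define $p^\circ=p-(\int p)\omega$. Put

$$\epsilon=s^\beta/\ell,\qquad\eta=ns^d.$$

All our choices have $\eta\to0$. If $p$ is bounded and supported in one small cube, its compensating term is $O(\eta)$. In each construction below, the compensating terms of $\delta$ sum to a cell-scale bump of height $O(\epsilon)$. The remaining bumps at each scale have disjoint supports, up to a fixed multiplicity. Hence $|\delta|\le C\epsilon$ and $\|\delta\|_{C^\beta}=O(1/\ell)$, as required.

**Order $\infty$.** Choose an interior $v$ with $e_i(v)<0$, and let $u$ be the $i$th coordinate vector. Then $f'(0)<0$. The argument uses only this inequality and $u\in[0,1]^K$.

Take $\eta=\ell^{-5}$ and $\delta=\epsilon\sum_a\sigma_a\varphi_a^\circ$. On the core of cube $a$, set

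$$T(y)=-\sigma_a-\tfrac12|f'(0)|\epsilon,$$

and set $T=0$ elsewhere. By (16), sparse data satisfy

$$\mathbb E[\sigma_a\mid\text{data}]=\epsilon\sum_ju_{i_j}\varphi_a(X_j)+O(\epsilon\eta\ell^2+\epsilon^3\ell^6)\ge-o(\epsilon).$$

Thus the posterior mean of $T$ is nonpositive everywhere. On the cores, $\mathbb E[Tf(\delta)]=\frac12|f'(0)|\epsilon+o(\epsilon)$. The cores have total volume bounded below. Lemma A.1 applies with $\gamma=\epsilon\ge n^{-\beta/d}\ell^{-C}$ and no exceptional cells.

**Order $2\le k<\infty$.** Choose an interior $v$ with $e_+(v)>k-1$, and take $u=\mathbf 1$. Then $f'(0)>k-1$. Define $h$ by

$$nh^d=\ell^{-7}(N/n)^{1/(k-1)}.$$

If $\beta\le2$, let $s=h$. If $\beta>2$, define $s$ by $ns^{d+2}=\ell^{-7}h^2$. In both cases $\theta=h/s\le1$ and $\eta\le\ell^{-7}\theta^2$.

We also have $\epsilon\le\theta^2$. This is immediate when $\theta=1$. When $\beta>2$, it follows from $s\le n^{-1/d}$ and $h\ge n^{-2/d}\ell^{-7/d}$, which give $s^{\beta+2}\le h^2$.

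Use one sign for each cube and each monomial of degree at most two:

$$\delta=\epsilon\sum_a\sum_{|\nu|\le2}\sigma_{a\nu}(\varphi_az_a^\nu)^\circ.$$

For $y$ in the core of cube $a$, define bounded coefficients $c_\nu(y)$ and a statistic $T_0$ by

$$\sum_{|\nu|\le2}c_\nu(y)z^\nu=\theta^2-|z-z_a(y)|^2,\qquad T_0(y)=\sum_{|\nu|\le2}c_\nu(y)\sigma_{a\nu}.$$

Put $\gamma=\epsilon\theta^2\ge\epsilon^2$. Third moments of the signs vanish, so (16) gives

$$\begin{aligned}\mathbb E[T_0(y)\mid\text{data}]&=\epsilon\sum_j\varphi_a(X_j)\Big(\theta^2-\frac{|X_j-y|^2}{s^2}\Big)+O(\epsilon\eta\ell^2+\epsilon^3\ell^6)\\&\le\gamma\,\#\{j:|X_j-y|\le h\}+o(\gamma).\end{aligned}\tag{17}$$

Here $j$ ranges over observations in the cell. Taylor expansion gives

$$\mathbb E[T_0(y)f(\delta(y))]=f'(0)\gamma+O(\epsilon^3).$$

Set $T=T_0-\frac12(f'(0)+k-1)\gamma$ on the cores, and zero elsewhere. Condition (i) follows because $f'(0)>k-1$.

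Call a cell exceptional if $k$ of its observations lie in a ball of radius $h$. The expected number of such cells is $O(n^kh^{d(k-1)})=O(N\ell^{-7})$. The count in (17) is at most $k-1$ in other cells, and at most $\ell^2$ in every cell. This proves (ii). Finally,

$$\gamma=s^{\beta-2}h^2/\ell\ge r_k(n,N)\ell^{-C}.$$

**Order one.** An affine rule with $e_i\ge0$ and $e_+\le1$ has order zero. Hence a rule of order one has nonzero Hessian at some interior $v$. A nonzero quadratic form cannot vanish on an open set, so some $u\in(0,1]^K$ has $f''(0)\ne0$.

Take $\eta=\ell^{-5}$. Pack a fixed fraction of every core with smaller cubes of side $s^2$, indexed by $c$ and carrying bumps $\varphi_c$. With independent signs, put

$$\delta=\epsilon\sum_a(\sigma_a+\sigma_a')\varphi_a^\circ+\epsilon^2\sum_c\tau_c\varphi_c^\circ.$$

For $y$ in the core of a cube $c$ contained in cube $a$, define

$$T_0(y)=\operatorname{sign}(f''(0))\,\sigma_a\sigma_a'+2\ell^2(\tau_c-\epsilon\sigma_a).$$

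At this point $\delta(y)=\epsilon(\sigma_a+\sigma_a')+\epsilon^2\tau_c$. The two contributions involving $f'(0)$ cancel, leaving

$$\mathbb E[T_0(y)f(\delta(y))]=|f''(0)|\epsilon^2+O(\ell^2\epsilon^3).\tag{18}$$

For observations in the cell, write $x_j=u_{i_j}\varphi_a(X_j)$ and $x_j'=u_{i_j}\varphi_c(X_j)$. Then $0\le x_j'\le x_j\le1$. By (16),

$$\mathbb E[T_0(y)\mid\text{data}]\le\epsilon^2\Big[\sum_{j\ne l}x_jx_l-2\ell^2\sum_j(x_j-x_j')\Big]+O(\epsilon^2\eta\ell^4+\epsilon^3\ell^8).\tag{19}$$

The remainder is $o(\epsilon^2)$. If cube $c$ contains only the observation $j_0$, then

$$\sum_{j\ne l}x_jx_l\le2\Big(\sum_jx_j\Big)\Big(\sum_{j\ne j_0}x_j\Big)\le2\ell^2\sum_j(x_j-x_j').$$

The outer inequality also holds if $c$ is empty. The bracket in (19) is therefore nonpositive unless $c$ contains at least two observations, and it is always at most $\ell^4$.

Call a cell exceptional if one of its smallest cubes contains at least two observations. Their expected number is $O(n^2s^{2d})=O(\ell^{-10})$. Set $T=T_0-\frac12|f''(0)|\epsilon^2$ on the cores of the smallest cubes, and zero elsewhere. Equations (18) and (19) verify Lemma A.1 with $\gamma=\epsilon^2\ge n^{-2\beta/d}\ell^{-C}$. This completes all cases of (6). □

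### A.4 Proof of Theorem 3.4

For (a), choose a source independently for each output according to the convex weights, and return an unused row from it.

For (b), write $P_q=\sum_ia_iP_i$, so that $\sum_ia_i=1$. The response densities have $C^\beta$ norm at most $L$ and take values in

$$\mathcal R=\Big\{v\in[b,L]^K:\sum_ia_iv_i\ge b\Big\}.$$

The universal upper bound applies to $F(v)=\sum_ia_iv_i$.

For the lower bound, consider the finite-dimensional space spanned by the input laws. Integrals of bounded measurable functions separate its points, and therefore represent all its linear functionals. Strict separation from the convex hull, followed by an affine rescaling, gives a bounded $g$ with

$$u_i=\int g\,dP_i\in[0,1],\qquad\int g\,dP_q<0.$$

Take $\delta$ from the order-$\infty$ construction and set $\mathsf k(x,y)=1+g(x)\delta(y)$. This kernel belongs to $\mathfrak K$ for large $n$. It realizes (15) with $q^0=\mathbf 1$ and $f(z)=1+z\int g\,dP_q$. Since $f'(0)<0$, that construction gives (6).

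For (c), linear separation gives a bounded $g$ with $\int g\,dP_i=0$ for every $i$ and $\int g\,dP_q\ne0$. This is the argument of Anonymous (2027, Lemma C.1). For small $c>0$, the kernels $1\pm cg(x)\cos(2\pi y_1)$ lie in $\mathfrak K$. They have identical demonstrations and distinct query responses, so the triangle inequality gives a positive lower bound.

For unknown inputs, let $\Gamma$ be the stated Gram matrix and put $\zeta_i=\iint R\,dP_i\,dP_q$. The span relation gives $a=\Gamma^{-1}\zeta$. The response density at $y$ is therefore

$$\Phi(q(y),\Gamma,\zeta),\qquad \Phi(v,\Gamma,\zeta)=v^\top\Gamma^{-1}\zeta.$$

The function $\Phi$ is analytic near the compact set defined by $v\in[b,L]^K$, $\Gamma\succeq\lambda I$, $|\Gamma_{ij}|,|\zeta_i|\le\|R\|_\infty$, and $\Phi\ge b$.

Append to each vector (9) unbiased estimates of the distinct Gram entries and of $\zeta$, each averaging $\lceil\ell^2\rceil$ fresh independent pairs of input rows. Hoeffding's inequality verifies Lemma 4.2 for the enlarged vector. All trials together use $O(m\ell^4)=o(n)$ input rows. The weight $\mathbf 1\{I=0\}\widehat\Phi$ now gives the same bound as in Section 4. □

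### A.5 Proof of Proposition 3.5

Discarding rows preserves the cached form, so assume $N\le n$. Tile the torus with $M=s^{-d}$ cubes, where $s\asymp n^{-2/(4\beta+d)}$. Let $\psi_a$ be the rescaled copy in cube $a$ of a nonzero smooth mean-zero bump $\psi$ with $|\psi|\le1$. For independent uniform signs and a small constant $c$, take

$$\mathsf k(x,y)=1+\epsilon\sum_a\sigma_a\psi_a(y),\qquad\epsilon=cs^\beta.$$

Every response has this density. The assumptions imply

$$n\epsilon^2\asymp\sqrt M,\qquad N\epsilon^2\to\infty,\qquad N\sqrt M/n\to\infty,\qquad N/\sqrt n\to\infty.\tag{20}$$

Label a row $y$ in cube $a$ by $(a,\pm)$ with probabilities $(1\pm\psi_a(y))/2$. For a law $\nu$, let $p$ be its label distribution and $p^0$ the uniform distribution on the $2M$ labels. Define

$$w_a=\int\psi_a\,d\nu,\qquad A=\sum_a\sigma_aw_a,\qquad D=\|p-p^0\|_2^2.$$

Since $w_a=p(a,+)-p(a,-)$, we have $\|w\|_2^2\le2D$.

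From $N$ iid rows of $\nu$, the empirical estimator $\widehat A$ has variance at most $1/N=o(\epsilon^2)$. Let $\widehat D$ be the fraction of pairs with equal labels, minus $1/(2M)$. It is unbiased for $D$. The variance formula for a second-order U-statistic gives

$$\operatorname{Var}\widehat D\le C\Big(\frac{D+M^{-1}}{N^2}+\frac{D(\sqrt D+M^{-1})}N\Big)=o\big((D+n^{-1})^2\big).\tag{21}$$

The last step follows from (20), uniformly in $\nu$.

For the true response, $A=c_\psi\epsilon$ with $c_\psi=\int\psi^2>0$, and $D=O(\epsilon^2/M)=o(1/n)$. If $\eta_n\to0$ slowly enough, the event

$$\mathcal E=\{\widehat A\ge c_\psi\epsilon/2,\ \widehat D\le\eta_n/n\}$$

therefore has probability tending to one.

Now take $\nu=\widehat\pi$, the cached law. Given the data and the cache, the signs are independent, with means $\mu_a=\mathbb E[\sigma_a\mid\text{data}]$. The data laws before and after flipping one sign have KL divergence $O(n\epsilon^2/M)$. This bounds the mutual information between that sign and the data. Pinsker's inequality then gives $\mathbb E\|\mu\|_2^2\le Cn\epsilon^2$.

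The sum $\sum_aw_a(\sigma_a-\mu_a)$ has conditional variance at most $\|w\|_2^2$. Hence

$$|A|\le\|w\|_2\big(\|\mu\|_2+O_{\mathbb P}(1)\big)=O_{\mathbb P}\big(\epsilon\sqrt{nD}\big).$$

On $\{\widehat D\le\eta_n/n\}$, equation (21) implies $nD=o_{\mathbb P}(1)$, and so $\widehat A=o_{\mathbb P}(\epsilon)$. Thus $\mathcal E$ has probability tending to zero under the generator. Its total-variation error, averaged over the signs, tends to one. □
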